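# Distributed control under compromised measurements and messages: Attack-fixed modes and a necessary and sufficient condition for stabilizing linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a network of agents can stabilize a known discrete-time linear plant while an attacker controls some sensors and communication relays. The attacked set is constant, unknown, and drawn from a known family. Actuators are not attacked. The directed network is arbitrary, messages are real-valued, and controllers are deterministic and synchronous. Stabilization includes the requirement that no attack can provoke a control input when the noise-free plant is at rest. We define the *attack-fixed modes* of the plant and prove: 1) A stabilizing distributed controller exists if and only if these modes lie in the open unit disk. 2) In that case, one controller attains every decay rate slower than that of the slowest such mode. It has a linear noise gain independent of the attack and needs no bound on the noise or initial state. 3) With $b$ attacked sensors and reliable links, the centralized test of deleting any $2b$ sensors is insufficient. The exact test deletes $b$ sensors for all agents and $b$ further sensors for each agent separately. For vehicle platoons this gives an explicit graph condition, whose verification is coNP-complete. The general controller may have exponential period and message size.

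## 1. Introduction

### Motivations and related work

He, Hashemi and Johansson [1] study a platoon with secured relative sensors and at most $b$ compromised absolute sensors. They combine an observer, a detector and a distributed controller. Their guarantees use known bounds on the noise and the initial error, and require a communication range of at least $b$ vehicles. They leave general vehicle models, sensor models and topologies open. Behind these extensions is an existence question: *for which plants, networks and attack models is resilient distributed control possible at all?*

For a single controller, this is well understood. State reconstruction under $b$ sensor attacks requires observability after any $2b$ sensors are deleted [2, 3], and stable estimation requires the corresponding detectability [4]. Resilient control then reduces to resilient estimation [2]. For distributed estimation, Mitra and Sundaram [5] give necessary cut conditions and a sufficient graph condition under Byzantine attacks. Mao and Tabuada [6] treat decentralized state tracking under sensor attacks.

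For several controllers without an attacker, the answer is also known. Fixed modes are the obstruction to linear time-invariant decentralized control [7]. More general controllers can signal through the plant [8, 9], and only quotient fixed modes remain [10, 11]. Reliable communication is treated in [12]. The resilient fixed modes of [13] account for components that fail, but not for components that lie.

To our knowledge, no necessary and sufficient condition covers general plants with both several controllers and an attacker. The natural guess is to apply the attack-free criterion after deleting any $2b$ sensors. This guess is false, because different agents can be led to suspect different sensors.

### Contributions

We answer the existence question for linear plants, with stabilization understood as in Section 2.4.

i) We introduce attack-fixed modes and show that their stability is necessary and sufficient for resilient stabilization. They also determine the infimal decay rate (Theorem 1). The result allows any directed graph and any known family of constant attack sets of sensors and relays.

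ii) We construct a controller that works whenever any deterministic controller does (Algorithms 1–2). The agents never need to identify the attack or agree on a state estimate.

iii) For attacks on sensors only, we obtain the exact replacement of the $2b$ test (Corollary 1). For the vehicle model of [1], with known desired trajectories and any directed graph of reliable links, we obtain an explicit condition and its complexity (Theorem 2).

Several tools come from earlier work. Signaling through the plant and treating strongly connected components in turn are classical [8–10]. Coupled indistinguishable runs and full-information exchange come from Byzantine agreement [14, 15], and a two-run argument for observers appears in [5]. Cuts with a common part and a receiver-dependent part occur in reliable broadcast [16]. Saturation against attacks is used in [1, 17], and searching through candidate controllers in [18].

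The main new step is Proposition 2. It shows that agents can steer the unstable state to zero although each one limits its input, including its signals, to a magnitude justified by its own data.

### Outline

Section 2 formulates the problem and Section 3 states the main theorem. Sections 4–6 design the observer, detector and controller. Section 7 treats sensor attacks and platoons, and Section 8 concludes. The longer proofs are in the Appendix.

**Notations:** The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. A maximum over the empty set is zero. We write $w\to v$ for a directed edge. Paths are directed and may have length zero.

## 2. Problem Formulation

### 2.1 Motivating example

Consider $x(t+1)=2x(t)+\sum_{i=1}^N u_i(t)$. Each agent has $b+1$ private sensors measuring $x$, and there is no communication. At most $b\ge2$ sensors are attacked in total.

Let $N=b$. The plant remains stabilizable after any $b^2+b-1\ge 2b$ sensors are deleted. Now let the attacker force one sensor of each agent to read zero. Every agent then sees data that could also arise with $x\equiv0$ and its other $b$ sensors attacked. If attacks must not provoke inputs at rest, no agent may act, and the state diverges.

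Let $N=b+1$. The agents take turns applying $-2$ times their reading of least magnitude. Every agent has an attack-free sensor, so $|x(t+1)|\le4|x(t)|$. Some agent has no attacked sensor, and its turn sets $x$ to zero for good.

In the second case, no agent can be sure to reconstruct $x(0)$: zeroing one of its sensors still makes its data consistent with $x\equiv0$. Thus resilient distributed control does not reduce to resilient state reconstruction.

### 2.2 System model

The agents are $\mathcal V=\{1,\dots,N\}$, and $\mathcal K$ is a finite set of sensors. The plant is

$$
x(t+1)=Ax(t)+\sum_{i\in\mathcal V}B_iu_i(t)+d(t),\qquad y_k(t)=C_kx(t)+e_k(t),\quad k\in\mathcal K, \tag{1}
$$

with $x(t)\in\mathbb R^n$. Write $u=(u_i)_{i\in\mathcal V}$ and $\nu(t)=\max\{\|d(t)\|,\max_k\|e_k(t)\|\}$.

The network is a directed graph with $Z$ nodes, consisting of the agents, the sensors and possibly some relays. Sensors have no incoming edges. At each time, node $v$ emits one message $z_v(t)$, a finite real vector, which all its out-neighbors receive. An attack-free sensor emits $y_k(t)$.

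A *distributed controller* specifies two kinds of functions. The message of an agent or relay at time $t$ is a function of its in-neighbors' messages before time $t$. The input $u_i(t)$ is a function of the messages of agent $i$'s in-neighbors up to and including time $t$. These functions are deterministic, may depend on $t$, and are otherwise unrestricted.

For $W\subseteq\mathcal V$ and $E\subseteq\mathcal K$, define the $A$-invariant subspaces

$$
\mathcal R(W)=\sum_{j\in W}\sum_{h=0}^{n-1}\operatorname{im}A^hB_j,\qquad 
\mathcal N(E)=\bigcap_{k\in E}\bigcap_{h=0}^{n-1}\ker C_kA^h .
$$

Agent $j$ *influences* sensor $k$ if $C_kA^hB_j\neq0$ for some $h<n$. Hence $\mathcal R(W)\subseteq\mathcal N(E)$ exactly when no agent of $W$ influences a sensor of $E$.

For a set $S$ of nodes, let $\mathcal K_i(S)$ be the set of sensors having a path to agent $i$ that contains no node of $S$. Put $\mathcal K_Q(S)=\bigcup_{i\in Q}\mathcal K_i(S)$.

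### 2.3 Attack model

**Assumption 1.** A nonempty family $\mathcal F$ of sets of sensors and relays is given. The nodes of an unknown, constant set $S^a\in\mathcal F$ emit arbitrary messages. All other nodes are attack-free. The plant matrices, the graph and $\mathcal F$ are available for the design.

A secured sensor is one that belongs to no member of $\mathcal F$. An attackable link is modeled by placing a relay on it. A Byzantine relay that can send different messages to different neighbors is modeled by adding a relay on each outgoing edge and attacking all of them together.

### 2.4 Problem

**Problem:** Decide whether there are a distributed controller and constants $c>0$ and $\rho\in(0,1)$ such that, for all initial states, noises and attacks satisfying Assumption 1,

$$
\|x(t)\|+\|u(t)\|\le c\rho^t\|x(0)\|+c\max_{0\le s\le t}\rho^{t-s}\nu(s),\qquad t\ge0. \tag{2}
$$

This is exponential input-to-state stability, uniformly over attacks. It implies the **rest property**: if $x(0)=0$ and there is no noise, then $u\equiv0$ under every attack. When $[B_1\ \cdots\ B_N]$ has full column rank, as for platoons, the rest property just says that the state cannot be driven away from the origin.

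## 3. Attack-Fixed Modes and the Control Architecture

### 3.1 Attack-fixed modes

A *scenario* $\pi$ consists of a possibly empty set $P\subseteq\mathcal V$ and sets $S_\alpha\in\mathcal F$ for $\alpha\in\{0\}\cup P$. Index $0$ stands for the real run, in which $S_0$ is attacked. Index $i\in P$ stands for a run at rest, with $S_i$ attacked, that agent $i$ cannot tell from the real one.

The following relations record where two runs are to carry equal messages. Let $(\sim_v)$, with $v$ ranging over the nodes, be the smallest family of equivalence relations on $\{0\}\cup P$ such that:

- **(R1)** $0\sim_i i$ for every agent $i\in P$.
- **(R2)** If $\alpha\sim_v\beta$, $v\notin S_\alpha\cup S_\beta$ and $w\to v$, then $\alpha\sim_w\beta$.

The set of *exposed* sensors is

$$
E(\pi)=\{k\in\mathcal K:\ 0\sim_k i\text{ and }k\notin S_0\cup S_i\text{ for some }i\in P\}. \tag{3}
$$

**Definition 1.** A scenario is *closed* if $\mathcal R(\mathcal V\setminus P)\subseteq\mathcal N(E(\pi))$. An *attack-fixed mode* is an eigenvalue of the map induced by $A$ on

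$$
\mathcal N(E(\pi))\,/\,\mathcal R(\mathcal V\setminus P)
$$

for some closed scenario. Let $\Lambda$ be the set of these modes, and let $\rho^*=\max_{\lambda\in\Lambda}|\lambda|$.

There are finitely many scenarios, so $\Lambda$ is determined by finitely many graph and linear algebra computations.

### 3.2 Main result

**Theorem 1.** For the system (1) under Assumption 1, the following are equivalent.

i) Some distributed controller has the rest property and, without noise, gives $x(t)\to0$ for every initial state and attack.

ii) $\rho^*<1$.

iii) Some distributed controller satisfies (2) for some $c>0$ and $\rho\in(0,1)$.

If these hold, Algorithm 2 satisfies (2) for every $\rho\in(\rho^*,1)$, with $c$ depending on $\rho$. No controller satisfies (2) with $\rho<\rho^*$. If $\rho^*=0$, Algorithm 2 brings the noise-free state to zero within a time independent of the initial state and the attack.

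*Proof.* See Appendix F.

The impossibility part rests on the following proposition.

**Proposition 1.** Let a distributed controller have the rest property, and let $\lambda\in\Lambda\setminus\{0\}$. Then there are an initial state, an attack and $c'>0$ such that the noise-free trajectory satisfies $\|x(t)\|\ge c'|\lambda|^t$ for all $t$.

*Proof.* See Appendix A.

**Remark 1.** With attacked relays, exposure cannot be decided one agent at a time. Take the scalar plant of Section 2.1 with two agents, three sensors $k_0,k_1,k_2$ measuring $x$, and a relay $v$. The edges are $k_0\to v$, $k_2\to v$, and $k_i\to i$, $v\to i$ for $i=1,2$. At most one of $k_1,k_2,v$ is attacked.

A nonzero quotient requires $P=\{1,2\}$ and no exposed sensor. Then $S_0\cup S_i$ must meet every path from a sensor to agent $i$, which forces $S_0=\{v\}$ and $S_i=\{k_i\}$. But $1\sim_v0\sim_v2$ gives $1\sim_{k_2}2$, and also $2\sim_{k_2}0$. So $k_2$ is exposed after all, and $\Lambda=\emptyset$. The relay can deceive either agent, but no single message deceives both.

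### 3.3 Control architecture

Assume $\rho^*<1$ in Sections 4–6. The controller has three parts.

- An *observer* extracts information about the state, and about other agents' signals, from each sensor separately.
- A *detector* gives each agent a threshold that attacks cannot inflate beyond the attack-free readings.
- A *controller* cycles through the hypotheses $S\in\mathcal F$ and runs linear control laws saturated at multiples of these thresholds.

As in Section 2.1, a wrong hypothesis amplifies the unstable state by a bounded factor. The right hypothesis reduces it to the noise level.

## 4. Observer Design

### 4.1 Observer algorithm

Write $\mathbb R^n=X_u\oplus X_s$, where $X_u$ and $X_s$ are the spectral subspaces of $A$ for $|\lambda|>\rho^*$ and $|\lambda|\le\rho^*$. Let $\Pi$ project onto $X_u$ along $X_s$, and put $\xi=\Pi x$. Since $\Pi$ is a polynomial in $A$, every invariant subspace $U$ satisfies $\Pi U=U\cap X_u$. For every closed scenario,

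$$
\Pi\mathcal N(E(\pi))=\Pi\mathcal R(\mathcal V\setminus P), \tag{4}
$$

because otherwise the quotient in Definition 1 would have an eigenvalue of modulus greater than $\rho^*$.

Let $p(\lambda)=\sum_{h=0}^np_h\lambda^{n-h}$, with $p_0=1$, be the characteristic polynomial of $A$. Let $q(\lambda)=\sum_lq_l\lambda^l$ be that of $A|_{X_s}$, with $q=1$ if $X_s=\{0\}$.

If $j$ influences $k$, let $\delta_{kj}<n$ be the least $\delta$ with $C_kA^\delta B_j\ne0$. Choose $f_j$ such that $g_{kj}:=C_kA^{\delta_{kj}}B_jf_j\neq0$ for all such $k$. This only requires avoiding finitely many proper subspaces.

Time is divided into *slots* of four kinds. Below, $t_0$ is the start of the slot, and inputs that are not mentioned are zero. Receivers replace any message of the wrong length by zero.

**a) Listening slot** ($2n$ steps). Any node holding the messages of sensor $k$ computes

$$
o_k=\Big(\sum_lq_l\,z_k(t_0+h+l)\Big)_{h=0}^{n-1}.
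$$

**b) Pulse slot of agent $j$ with value $s\in\mathbb R$** ($2n+1$ steps). With $t_1=t_0+n$, agent $j$ applies $u_j(t_1+h)=s\,p_hf_j$ for $h=0,\dots,n$. For each sensor $k$ influenced by $j$, any node holding its messages computes

$$
\hat s_{kj}=\frac{g_{kj}^{\sf T}}{\|g_{kj}\|^2}\sum_{h=0}^np_h\,z_k(t_1+\delta_{kj}+1-h).
$$

**c) Actuation slot** ($n$ steps). Designated agents apply input sequences computed beforehand.

**d) Waiting slot** (a fixed number of steps). Messages travel through the network.

### 4.2 Observer property

Let $O_k$ stack the matrices $C_kA^hq(A)$ for $h=0,\dots,n-1$.

**Lemma 1.** In i) and ii), let $k$ be attack-free. All three of i)–iii) hold up to a fixed linear function of the noise in the slot.

i) In a listening slot, $o_k=O_k\xi(t_0)$.

ii) In a pulse slot of an agent $j$ that influences $k$, $\hat s_{kj}=s$.

iii) A pulse slot ends in the state $A^{2n+1}x(t_0)$, whatever the value $s$.

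Moreover, $X_u\cap\bigcap_{k\in E}\ker O_k=\Pi\mathcal N(E)$ for every $E\subseteq\mathcal K$.

*Proof.* See Appendix B.

## 5. Detector Design

### 5.1 Detector algorithm

Each agent $i$ stores a threshold $\sigma_i\ge0$. It raises the threshold only when every admissible explanation of its data contains a large attack-free reading. Put $D=NZ$.

> **Algorithm 1: Detector**
>
> 1. Run a listening slot. Then run one pulse slot for each agent $j$, with value $\sigma_j$.
> 2. The out-neighbors of each sensor $k$ compute its *level* $m_k$, the maximum of $\|o_k\|$ and all $|\hat s_{kj}|$ with $j$ influencing $k$.
> 3. Set $\zeta_k(l)=m_k$ for all sensors $k$ and $0\le l\le D$. For all other nodes $v$, let $\zeta_v(0)$ be empty. During a waiting slot, these nodes successively form and emit
> $$\zeta_v(l)=\big(\zeta_w(l-1)\big)_{w\to v},\qquad l=1,\dots,D. \tag{5}$$
> 4. Agent $i$ computes $\gamma_i$ as defined below and sets $\sigma_i\leftarrow\max\{\sigma_i,\gamma_i\}$.

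An *explanation* is a set $S'\in\mathcal F$ together with an array $(\zeta'_v(l))$ of the same format, subject to two conditions. At every sensor $k$, the entry $\zeta'_k(l)$ is a number $m'_k\ge0$ independent of $l$. At every agent, and every relay outside $S'$, the recursion (5) holds.

The *cost* of an explanation is $\max_{k\in\mathcal K\setminus S'}m'_k$. Define $\gamma_i$ as the least cost of an explanation with $\zeta'_i(l)=\zeta_i(l)$ for all $l\le D$.

For each $S'$, this minimization is a linear program bounded below by zero. The actual messages, together with $S^a$, form an explanation. Hence the minimum is attained.

### 5.2 Detector properties

**Lemma 2.** Under Assumption 1, every execution of Algorithm 1 has the following properties.

i) $\gamma_i\le\max_{k\in\mathcal K\setminus S^a}m_k$ for every agent $i$.

ii) For every $P\subseteq\mathcal V$, there is a scenario $\pi$ with this $P$ and with $S_0=S^a$ such that $m_k\le\max_{i\in P}\gamma_i$ for all $k\in E(\pi)$.

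*Proof.* See Appendix C.

Part i) limits the harm an attack can cause. Part ii) says that the attacker can keep thresholds low only in the ways described by scenarios.

## 6. Controller Design

### 6.1 Controller algorithm

Call $(S,W)$ a *closed pair* if some closed scenario has $S_0=S$ and $P=\mathcal V\setminus W$.

A *trial* for $(S,W)$ is a fixed finite sequence of slots in which only agents of $W$ apply inputs. After each listening or pulse slot, the messages of each $k\in\mathcal K_i(S)$ are forwarded to agent $i$ along a fixed path avoiding $S$. Every pulse value and every actuation entry of agent $i$ is a fixed linear function of the quantities $o_k,\hat s_{kj}$, $k\in\mathcal K_i(S)$, that it obtained earlier in the same trial.

**Lemma 3.** Every closed pair $(S,W)$ has a trial with the following property. If $S^a=S$, there is no noise, and $\xi\in\Pi\mathcal R(W)$ at the start, then $\xi=0$ at the end.

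*Proof.* See Appendix D.

Fix one such trial for each closed pair. Appendix E defines a constant $G\ge1$ that depends only on the problem data and these slots and trials. Set

$$
c_0=1,\qquad \kappa_r=2G(c_r+1),\qquad c_{r+1}=G^3(G^2+\kappa_r+3),\qquad r=0,\dots,N. \tag{6}
$$

> **Algorithm 2: Distributed controller**
>
> Cycle forever through $S\in\mathcal F$ in a fixed order. For each $S$, run the following *epoch*.
>
> 1. Set $\sigma_i=0$ for all agents.
> 2. For $r=0,\dots,N$, run the following *round*.
>    - Execute Algorithm 1.
>    - Run the trials of all closed pairs $(S,W)$ in a fixed order. In these trials, agent $i$ clips each pulse value and each scalar actuation entry to $[-\kappa_r\sigma_i,\kappa_r\sigma_i]$.

### 6.2 Closed-loop property

**Proposition 2.** Consider an epoch of Algorithm 2 under Assumption 1. Let $\nu$ be the maximum of $\nu(t)$ during the epoch. There is a constant $c''$, independent of the state, noise and attack, such that:

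i) For any hypothesis $S$, the norms of $u$ and $\xi$ throughout the epoch, including the final $\xi$, are at most $c''(\|\xi_{\rm start}\|+\nu)$.

ii) If $S=S^a$, then $\|\xi_{\rm end}\|\le c_{N+1}\nu$.

*Proof.* See Appendix E.

**Remark 2.** The design uses exact cancellations, but (2) makes it tolerant of sufficiently small model errors. Suppose these errors act as noise with $\nu(t)\le(\|x(t)\|+\|u(t)\|)/(2c)$. Put $M_t=\max_{s\le t}\rho^{-s}(\|x(s)\|+\|u(s)\|)$. Then (2) gives $M_t\le c\|x(0)\|+M_t/2$, so the state still decays at rate $\rho$.

**Remark 3.** Algorithm 2 settles existence and is not intended to be efficient. Its period contains $|\mathcal F|(N+1)$ rounds with up to $2^N$ trials each, and the messages (5) may be exponentially long. The constant $c$ can be very large. No string stability is claimed.

## 7. Application to Sensor Attacks and Vehicle Platooning

### 7.1 The exact deletion test

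**Corollary 1.** Suppose only sensors can be attacked, and write $\mathcal K_i=\mathcal K_i(\emptyset)$. Then

$$
E(\pi)=\bigcup_{i\in P}\mathcal K_i\setminus(S_0\cup S_i). \tag{7}
$$

Consequently, (2) is achievable if and only if, for all $S_0,S_1,\dots,S_N\in\mathcal F$, it is achievable in the attack-free problem where agent $i$ reads exactly the sensors $\mathcal K_i\setminus(S_0\cup S_i)$ and receives nothing else.

*Proof.* On a path, only the first node can be a sensor. Thus (R1)–(R2) force $0\sim_vi$ whenever $v$ has a path to $i\in P$. Conversely, put these indices in the class of $0$ at $v$ and leave all others as singletons. This family satisfies (R1)–(R2), which proves (7).

By (7) with $\mathcal F=\{\emptyset\}$, the same set is exposed for $P$ in the corresponding attack-free problem. So $\Lambda$ is the union of the sets of attack-fixed modes of these problems. Apply Theorem 1. ∎

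For one agent, or a strongly connected network of agents, all the sets $\mathcal K_i$ coincide. If $\mathcal F$ consists of the sets of at most $b$ sensors, the worst case then deletes the same $2b$ sensors everywhere. Section 2.1 shows that in general the sets $S_i$ must be allowed to differ.

### 7.2 Vehicle platooning

Consider the vehicles of [1]:

$$
x_i(t+1)=A_0x_i(t)+\begin{pmatrix}0\\T\end{pmatrix}u_i(t)+d_i(t),\qquad A_0=\begin{pmatrix}1&T\\0&1\end{pmatrix},\quad T>0.
$$

Vehicle $i$ reads an absolute sensor measuring $x_i$. If $i\ge2$, it also reads a secured sensor measuring $x_i-x_{i-1}$. At most $b$ absolute sensors are attacked. The desired trajectories obey $x_i^*(t+1)=A_0x_i^*(t)$ and are assumed known to all vehicles. The formation errors $x_i-x_i^*$ then satisfy (1).

Let the vehicles communicate over any directed graph of reliable links. Let $I_i$ be the set of vehicles with a path to $i$, including $i$. Let $N_0\ge1$ be the least integer such that no link enters $\{1,\dots,N_0\}$ from the remaining vehicles.

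**Theorem 2.** For this platoon, (2) is achievable for the formation errors if and only if

$$
\text{for every }S\subseteq\mathcal V\text{ with }|S|\le b,\text{ some }i\le N_0\text{ has }|I_i\setminus S|\ge b+1. \tag{8}
$$

Under (8), the noise-free formation can be reached exactly in a fixed finite time. Deciding (8), with the graph and $b$ as input, is coNP-complete.

*Proof.* See Appendix G.

**Remark 4.** For a strongly connected graph, (8) is the expected bound $N\ge2b+1$, whatever the communication range. Connectivity is not necessary, however. Take $N=(b+1)^2$ with $b\ge1$, and two-way links only between $i$ and $i+b+1$. Then $N_0=N$, and the graph has $b+1$ components of size $b+1$. Any $b$ attacked sensors miss one component, so (8) holds. Yet no vehicle receives messages from more than $b+1$ absolute sensors, of which $b$ may be lying.

## 8. Conclusion and Future Work

Attack-fixed modes decide whether a linear plant can be stabilized by distributed control under a constant set of attacked sensors and relays. They also determine the infimal decay rate. The condition can be stronger than the $2b$ deletion test, and it can hold when no agent is able to reconstruct the state reliably.

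The necessity proof uses the rest property. It does not cover weaker objectives that allow probing inputs at rest, such as the purely asymptotic bounds sought in [1]. Characterizing those objectives remains open. So do moving attack sets, attacked actuators, and the existence of a general controller with polynomial period.

# Appendix

## A. Proof of Proposition 1

Let $\lambda$ arise from the closed scenario $\pi$. Put $\mathcal N=\mathcal N(E(\pi))$ and $\mathcal R=\mathcal R(\mathcal V\setminus P)$. The induced map on $\mathcal N/\mathcal R$ has a real invariant subspace of dimension one or two on which it is similar to $|\lambda|$ times an orthogonal map. Hence some $x_0\in\mathcal N$ and $c'>0$ satisfy $\operatorname{dist}(A^tx_0,\mathcal R)\ge c'|\lambda|^t$ for all $t$.

We construct noise-free runs $\alpha\in\{0\}\cup P$ simultaneously. Run $\alpha$ has attacked set $S_\alpha$. Run $0$ starts at $x_0$, and the others start at zero. The induction hypothesis at time $t$ is:

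- $z_v^\alpha(s)=z_v^\beta(s)$ whenever $s<t$ and $\alpha\sim_v\beta$.
- $x^i(t)=0$ for $i\in P$, and $x^0(t)\in A^tx_0+\mathcal R\subseteq\mathcal N$.

It holds at $t=0$. Suppose it holds at $t$. Let $\alpha\ne\beta$ satisfy $\alpha\sim_v\beta$ and $v\notin S_\alpha\cup S_\beta$. We claim that $v$ emits the same message at time $t$ in both runs.

If $v$ is not a sensor, (R2) shows that it has received the same earlier messages in both runs, and the claim follows. If $v$ is a sensor, it emits zero in those of the two runs whose index is in $P$. If one index is $0$, then $v$ is exposed, so $C_vx^0(t)=0$ as well. This proves the claim.

Thus, within each class of $\sim_v$, all runs where $v$ is attack-free give the same message. In the other runs of that class, let the attacker emit this message. If $v$ is attacked in every run of the class, let it emit zero in all of them. This extends the first hypothesis to time $t$.

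Each run $i\in P$ is now the beginning of a legitimate run from rest. So all its inputs at time $t$ vanish, and $x^i(t+1)=0$. Agents are never attacked, so (R1)–(R2) give $0\sim_wi$ for every $w\to i$. Agent $i$ therefore has the same data in runs $0$ and $i$, and it applies zero in run $0$. Hence $x^0(t+1)\in Ax^0(t)+\mathcal R$, which completes the induction.

Finally, $\|x^0(t)\|\ge\operatorname{dist}(A^tx_0,\mathcal R)\ge c'|\lambda|^t$. ∎

## B. Proof of Lemma 1

By linearity, it suffices to treat the noise-free case.

For i), the $h$-th block of $o_k$ is $C_kA^hq(A)x(t_0)$, and $q(A)$ vanishes on $X_s$.

For ii), the free response from $x(t_0)$ contributes $C_kp(A)A^{\delta_{kj}+1}x(t_0)=0$ to the sum defining $\hat s_{kj}$. The forced response is zero through time $t_1+\delta_{kj}$ and equals $s\,g_{kj}$ at the next time. Since $p_0=1$, we get $\hat s_{kj}=s$.

For iii), the pulse contributes $s\sum_hp_hA^{n-h}B_jf_j=s\,p(A)B_jf_j=0$ to the final state.

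For the last claim, let $\xi\in X_u$. Then $O_k\xi=0$ for all $k\in E$ exactly when $q(A)\xi\in\Pi\mathcal N(E)$. The map $q(A)$ is a bijection of $X_u$ and maps the invariant subspace $\Pi\mathcal N(E)$ onto itself. So this is equivalent to $\xi\in\Pi\mathcal N(E)$. ∎

## C. Proof of Lemma 2

Part i) holds because the actual messages form an explanation.

For ii), let $(S_0,\zeta^0)$ be that actual explanation. For $i\in P$, let $(S_i,\zeta^i)$ attain $\gamma_i$. These sets define a scenario $\pi$.

Construct the relations $\sim_v$ in stages. Stage $0$ is generated by (R1). Each further stage applies (R2) to the pairs of the preceding stage and then takes equivalence closures. Every stage that changes the family merges two classes at some node, and each node allows at most $N$ merges. So stage $D=NZ$ is final.

We claim that, if $\alpha\sim_v\beta$ at stage $h\le D$, then

$$
\zeta^\alpha_v(l)=\zeta^\beta_v(l),\qquad 0\le l\le D-h. \tag{9}
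$$

For $h=0$, this is the constraint defining $\gamma_i$. Suppose (9) holds for some $h<D$, with $v\notin S_\alpha\cup S_\beta$ and $w\to v$. Both arrays obey (5) at $v$, so they agree at $w$ for $0\le l\le D-h-1$. Agreement on this range is an equivalence relation and also holds for the older pairs. This proves the claim by induction.

Now let $k\in E(\pi)$, and take $i$ as in (3). Equation (9) with $l=0$ gives $m_k=m_k^i$. Since $k\notin S_i$, we have $m_k^i\le\gamma_i$. ∎

## D. Proof of Lemma 3

Let $\pi$ be a closed scenario with $S_0=S$ and $P=\mathcal V\setminus W$.

**Step 1.** Suppose $Q\subseteq W$ and no agent of $W\setminus Q$ influences a sensor of $\mathcal K_Q(S)$. We show that

$$
X_u\cap\mathcal R(W)\cap\mathcal N(\mathcal K_Q(S))\subseteq\Pi\mathcal R(W\setminus Q). \tag{10}
$$

Form a scenario $\pi'$ by adding $Q$ to $P$, with $S_i=S$ for $i\in Q$. Extend the relations of $\pi$ as follows. At node $v$, put $i\in Q$ into the class of $0$ if $v$ has a path to $i$ whose nodes, except possibly the first, avoid $S$. Otherwise leave $i$ as a singleton.

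The extended family satisfies (R1). To check (R2), let $\alpha\ne\beta$ be related at $v\notin S_\alpha\cup S_\beta$, and let $w\to v$. If $\alpha\in Q$, then $\alpha$ is related to $0$ at $v$, and $v\notin S$. Prepending $w$ to the path shows that $\alpha$ is also related to $0$ at $w$. Since $S_\alpha=S_0$, we may replace $\alpha$ by $0$. The same applies to $\beta$. The required relation at $w$ now follows from (R2) for $\pi$.

By minimality, the relations of $\pi'$ are contained in this family. Hence

$$
E(\pi')\subseteq E(\pi)\cup\mathcal K_Q(S).
$$

Since $\mathcal R(W)\subseteq\mathcal N(E(\pi))$, the assumption on $Q$ gives

$$
\mathcal R(W\setminus Q)\subseteq\mathcal R(W)\cap\mathcal N(\mathcal K_Q(S))\subseteq\mathcal N(E(\pi')).
$$

Thus $\pi'$ is closed, and (4) for $\pi'$ yields (10).

**Step 2.** If $W=\emptyset$, use the empty trial. Otherwise, draw an arc from $j\in W$ to $i\in W$ when $j$ influences a sensor of $\mathcal K_i(S)$. When $S^a=S$, Lemma 1 shows that a pulse slot carries one real number along such an arc and has no lasting effect on the state.

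Order the strongly connected components $H_1,\dots,H_g$ of this graph so that no arc goes from a later component to an earlier one. Put

$$
Q_a=H_1\cup\dots\cup H_a,\qquad U_a=\Pi\mathcal R(W\setminus Q_a),\qquad a=0,\dots,g.
$$

Each $Q_a$ satisfies the hypothesis of Step 1. Also $U_0=\Pi\mathcal R(W)$, $U_g=\{0\}$, and $U_{a-1}=\Pi\mathcal R(H_a)+U_a$.

The trial has $g$ stages, and stage $a$ moves $\xi$ from $U_{a-1}$ into $U_a$. It begins with a listening slot. The vectors $o_k$, $k\in\mathcal K_{H_a}(S)$, are then passed entry by entry along arcs to all agents of $H_a$. These agents now share $O\xi$, where $O$ stacks the corresponding $O_k$ and $\xi$ is the value at the start of the stage. The stage ends with an actuation slot of $H_a$. Let $\tau$ be the total length of the stage.

Suppose $\xi\in U_{a-1}$ and $O\xi=0$. The ordering gives $\xi\in\mathcal N(\mathcal K_{Q_{a-1}}(S))$, and Lemma 1 gives $\xi\in\mathcal N(\mathcal K_{H_a}(S))$. By (10) with $Q=Q_a$, it follows that $\xi\in U_a$. Therefore the linear map

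$$
U_{a-1}\to U_{a-1}/U_a,\qquad \xi\mapsto A^\tau\xi+U_a,
$$

factors linearly through $O\xi$.

The actuation slot can add any vector of $\Pi\mathcal R(H_a)$ to $A^\tau\xi$, and these vectors cover the quotient $U_{a-1}/U_a$. So the actuation entries can be chosen as linear functions of $O\xi$ that place the final value in $U_a$. Extend these functions linearly from $OU_{a-1}$ to all data vectors. Running the $g$ stages in order proves the lemma. ∎

## E. Proof of Proposition 2

Let $\xi_r$ and $\sigma_i^r$ be the values at the start of round $r$, with index $N+1$ denoting the end of the epoch. The trials in round $r$ use the thresholds $\sigma_i^{r+1}\ge\sigma_i^r$.

**Choice of $G$.** Consider a round with $S=S^a$. Its *checkpoints* are its start, the end of Algorithm 1, and the end of each trial. There is $G\ge1$, independent of all thresholds and of $\kappa_r$, with the following five properties.

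**(G1)** For an attack-free sensor $k$, $\|O_k\xi_r\|\le m_k+G\nu$. If $j$ influences $k$, then also $\sigma_j^r\le m_k+G\nu$.

**(G2)** For $\xi\in X_u$ and $E\subseteq\mathcal K$, $\operatorname{dist}(\xi,\Pi\mathcal N(E))\le G\max_{k\in E}\|O_k\xi\|$.

**(G3)** For checkpoints $t'\le t''$, $\|\xi(t'')\|\le G(\|\xi(t')\|+\nu)$. Every number submitted to clipping has magnitude at most $G(\|\xi_r\|+\nu)$.

**(G4)** For every $W\subseteq\mathcal V$ and every checkpoint $t$,

$$
\operatorname{dist}(\xi(t),\Pi\mathcal R(W))\le G\Big(\operatorname{dist}(\xi_r,\Pi\mathcal R(W))+\kappa_r\max_{i\notin W}\sigma_i^{r+1}+\nu\Big).
$$

**(G5)** If the trial for $(S,W)$ runs from $t'$ to $t''$ and clipping changes nothing in it, then

$$
\|\xi(t'')\|\le G\big(\operatorname{dist}(\xi(t'),\Pi\mathcal R(W))+\nu\big).
$$

Properties (G1) and (G2) follow from Lemma 1 and finite dimensionality.

For (G3), the pulses of Algorithm 1 have no effect at checkpoints, whatever their size. Within a trial, all forwarded data are genuine because $S=S^a$. Each $o_k$ is bounded by a constant times $\|\xi\|+\nu$, with $\xi$ taken at the start of its slot. Each $\hat s_{kj}$ differs from the value sent by at most a constant times $\nu$. New values are fixed linear functions of these quantities, and clipping never increases a magnitude. Induction over the fixed list of slots proves (G3).

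For (G4), work modulo the invariant subspace $\Pi\mathcal R(W)$. Completed pulses contribute nothing, and neither do the inputs of $W$. Every remaining actuation entry is bounded by $\kappa_r\max_{i\notin W}\sigma_i^{r+1}$.

For (G5), Lemma 1 shows that $\xi(t'')$ is a fixed linear function of $\xi(t')$ and the noise. By Lemma 3, its noise-free part vanishes on $\Pi\mathcal R(W)$.

There are finitely many choices of $S$, $W$ and $E$, and the slot schedule does not depend on $r$. So one $G$ serves in all cases, and (6) is not circular.

**Proof of i).** Put $\Phi_r=\|\xi_r\|+\max_i\sigma_i^r+\nu$. Algorithm 1 does not use the hypothesis $S$. By Lemma 1, all attack-free levels are at most a constant times $\Phi_r$. By Lemma 2 i), so are all $\sigma_i^{r+1}$.

Because of clipping, every input in the round is then at most a constant times $(1+\kappa_r)\Phi_r$, whatever data the trials receive. The round has fixed length, so the same kind of bound holds for $\xi$ throughout it and for $\Phi_{r+1}$. Iterating over the $N+1$ rounds, starting from $\sigma_i^0=0$, proves i).

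**Proof of ii).** We show by induction that, for $r=0,\dots,N$, there is a set $W$ of $r$ agents with

$$
\|\xi_r\|\le c_r(\sigma_j^r+\nu)\qquad\text{for all }j\in W. \tag{11}
$$

For $r=0$, take $W=\emptyset$. Suppose (11) holds for some $r\le N$. Then (G3) and (6) give

$$
\|\xi_{r+1}\|\le G(\|\xi_r\|+\nu)\le\tfrac12\kappa_r(\sigma_j^r+\nu)\qquad\text{for all }j\in W. \tag{12}
$$

Put $\theta=\max_{i\notin W}\sigma_i^{r+1}$. We claim that

$$
\|\xi_{r+1}\|\le c_{r+1}(\theta+\nu). \tag{13}
$$

*Case 1: some $j\in W$ has $\sigma_j^r\le\theta+G\nu$.* Then (12) gives $\|\xi_{r+1}\|\le\kappa_rG(\theta+\nu)$, which implies (13).

*Case 2: every $j\in W$ has $\sigma_j^r>\theta+G\nu$.* This includes the case $W=\emptyset$. Apply Lemma 2 ii) with $P=\mathcal V\setminus W$. It gives a scenario $\pi$ with $S_0=S$ whose exposed sensors all have $m_k\le\theta$.

Exposed sensors are attack-free. By (G1), no agent of $W$ influences any of them. Hence $\pi$ is closed, and the trial for $(S,W)$ is run in this round. Moreover, (4), (G2) and (G1) give

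$$
\operatorname{dist}(\xi_r,\Pi\mathcal R(W))\le G(\theta+G\nu)\le G^2(\theta+\nu).
$$

By (G4), when that trial starts, this distance is at most $G(G^2+\kappa_r+1)(\theta+\nu)$.

Only agents $j\in W$ apply inputs in that trial, and they have $\sigma_j^r>\nu$. By (G3) and the second inequality of (12), every number that agent $j$ submits to clipping has magnitude at most $\kappa_r\sigma_j^r\le\kappa_r\sigma_j^{r+1}$. So clipping changes nothing.

By (G5), the trial ends with $\|\xi\|\le G^2(G^2+\kappa_r+2)(\theta+\nu)$. Applying (G3) to the rest of the round gives

$$
\|\xi_{r+1}\|\le G^3(G^2+\kappa_r+3)(\theta+\nu),
$$

which is (13).

If $r<N$, add to $W$ an agent outside $W$ attaining $\theta$. Then (11) holds at $r+1$, by (12) for the old members and by (13) for the new one. If $r=N$, then $W=\mathcal V$ and $\theta=0$, so (13) is assertion ii). ∎

## F. Proof of Theorem 1

Clearly iii) implies i). Proposition 1 shows that i) implies ii), and that (2) is impossible with $\rho<\rho^*$.

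Assume ii), and let $\Theta$ be the period of Algorithm 2. By causality, noise after time $t$ may be set to zero when bounding $\xi(t)$ and $u(t)$. Below, $c$ denotes constants independent of the state, noise and attack.

For $t<\Theta$, repeated use of Proposition 2 i) gives

$$
\|\xi(t)\|+\|u(t)\|\le c\Big(\|x(0)\|+\max_{s\le t}\nu(s)\Big).
$$

For $t\ge\Theta$, an epoch with $S=S^a$ ended in $(t-\Theta,t]$. Apply Proposition 2 ii) to it, and part i) to the at most $|\mathcal F|$ epochs that follow. This gives

$$
\|\xi(t)\|+\|u(t)\|\le c\max_{\max\{0,t-2\Theta\}\le s\le t}\nu(s). \tag{14}
$$

Fix $\rho^*<\bar\rho<\rho<1$ and put $J(t)=\rho^t\|x(0)\|+\max_{s\le t}\rho^{t-s}\nu(s)$. The two estimates yield $\|\xi(t)\|+\|u(t)\|\le cJ(t)$ for all $t$.

The remaining component $\eta=x-\xi\in X_s$ satisfies

$$
\eta(t+1)=A\eta(t)+(I-\Pi)\Big(\sum_iB_iu_i(t)+d(t)\Big),
$$

and $\|A^t|_{X_s}\|\le c\bar\rho^{\,t}$. Since $J(s)\le\rho^{s-t}J(t)$ for $s\le t$,

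$$
\|\eta(t)\|\le c\bar\rho^{\,t}\|x(0)\|+c\sum_{s<t}\bar\rho^{\,t-1-s}\rho^{s-t}J(t)\le cJ(t).
$$

This proves (2), and hence iii).

If $\rho^*=0$ and there is no noise, (14) gives $\xi(t)=0$ and $u(t)=0$ for $t\ge\Theta$. The map $A|_{X_s}$ is nilpotent, so $x(t)=0$ for $t\ge\Theta+n$. ∎

## G. Proof of Theorem 2

We use (7). Each vehicle is controllable, so $\mathcal R(W)$ consists of all error vectors supported on the vehicles of $W$. A scenario is therefore closed exactly when its exposed sensors involve only vehicles of $P$. If $P=\emptyset$, the quotient in Definition 1 is zero.

Consider a closed scenario with $P\neq\emptyset$. If $i\in P$, $j\in I_i$ and $j\ge2$, then the secured sensor of vehicle $j$ is exposed. So $j$ and $j-1$ both belong to $P$. Taking $j=i$ shows that $P=\{1,\dots,N'\}$ for some $N'$. Taking general $j$ shows that no link enters $P$, so $N'\ge N_0$. Conversely, every scenario with $P=\{1,\dots,N_0\}$ is closed.

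In such a scenario, the exposed relative sensors force the errors of vehicles $1,\dots,N'$ to be equal on $\mathcal N(E(\pi))$. If an absolute sensor is exposed, this common error is zero, and so is the quotient. Otherwise the quotient is $\mathbb R^2$ with induced map $A_0$, whose only eigenvalue is $1$.

Given $S_0$, the sets $S_i$ can be chosen to leave no absolute sensor exposed exactly when $|I_i\setminus S_0|\le b$ for all $i\le N'$. If this is possible for some admissible $N'$, it is possible for $N'=N_0$. Hence $\Lambda=\emptyset$ if (8) holds, and $\Lambda=\{1\}$ otherwise. Theorem 1 gives the first two assertions.

A set $S$ violating (8) can be checked in polynomial time, so the decision problem is in coNP.

For hardness, recall that deciding whether a graph has a vertex cover of size at most $b$ is NP-complete [19]. We may assume that the graph has an edge and that $b$ lies between $2$ and the number of vertices. Create one vehicle for each vertex and one for each edge. Each edge vehicle receives links from its two endpoints and from $b-2$ extra vehicles of its own. There are no other links. Number an edge vehicle first and one of its endpoints last, so that $N_0=N$.

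Edge vehicles have $|I_i|=b+1$, and all others have $|I_i|=1$. Thus (8) fails exactly when some set of at most $b$ vehicles meets $I_i$ for every edge vehicle $i$. A vertex cover of size at most $b$ is such a set. Conversely, in any such set we can replace each edge vehicle or extra vehicle by an endpoint of its edge, which gives a vertex cover of size at most $b$. Hence deciding (8) is coNP-complete. ∎
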